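# Pilot-to-Deployment Certificates by Calculus: One Trace Inequality Used Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that learns its design from a pilot needs a guarantee that deployment delivers the planned precision. The main theorem of *Not All Exploration Is Informative* (Anonymous, 2026, Theorem 4.1) gives such a guarantee for all contrasts at once. Its proof imports Gaussian concentration, Pinsker's inequality, and the matrix Freedman inequality, whose standard proof rests on Lieb's concavity theorem. We give a short proof that imports none of them and does not use the Golden–Thompson inequality either. The only noncommutative input is that $f(s)=\operatorname{tr}e^{B+sX}$ satisfies $0\le f''\le f'$ when $0\preceq X\preceq\mathrm{Id}$, which we check by direct differentiation. The upper bound linearizes a random increment, and the lower bound returns its mean to the exponent. The hypotheses are unchanged, the four pilot error bounds improve by a factor of four, and the last term of the deployment radius is halved.

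## 1 Introduction

A frozen design is exposed to two errors: the pilot may select the wrong allocation, and random assignment may fail to realize the selected one. Take the retailer of Anonymous (2026), hereafter the *source paper*. It plans to send three messages to $(1200,150,150)$ customers, which gives variance $0.0075$ for each comparison with the incumbent. The source paper's pilot-to-deployment certificate bounds how far the two errors can move such a planned variance.

The difficult error is the second, because information matrices in a linear model need not commute. Ahlswede & Winter (2002) handle noncommuting sums with the Golden–Thompson inequality, but their iteration loses accuracy when the summands have different laws, as they do under a decaying evaluation schedule. Oliveira (2009) removes that loss at the cost of larger constants. Tropp (2011a) obtains the constants used in the certificate from Lieb's concavity theorem (Lieb, 1973), and a recent survey follows the same route (Tropp, 2026a).

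Information increments are positive semidefinite, and this permits a shortcut. For a fixed symmetric $B$, a random $X$ with $0\preceq X\preceq\mathrm{Id}$, and any real $s$,

$$
\mathbb E\operatorname{tr}e^{B+sX}
\;\le\;\operatorname{tr}e^{B}+(e^s-1)\operatorname{tr}\{(\mathbb EX)e^{B}\}
\;\le\;\operatorname{tr}e^{B+(e^s-1)\mathbb EX}.
\tag{1.1}
$$

The expectation is taken while the bound is linear in $X$, so no concavity theorem is needed. Both inequalities come from one second derivative.

The contributions are:

1. **A complete elementary proof.** Theorem 4.1 contains the source certificate. Its proof uses the spectral theorem, one-variable calculus, Cauchy–Schwarz, and Markov's inequality.
2. **Smaller constants at no extra cost.** The design radius drops from $4\kappa Lr/\tau$ to $\kappa Lr/\tau$. The same argument gives the source paper's concentration theorem for fully adaptive assignment (Corollary 4.1).

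Section 2 fixes the model, Section 3 states the matrix tool, and Section 4 states the certificate. Appendix B compares the closest work. All proofs are in Appendices C and D.

## 2 Problem: Precision After a Frozen Pilot

We work under Condition E.1 of the source paper, restated with shorter symbols.

**Condition 2.1 (Pilot, design, and deployment).**

*Pilot.* Actions $a\in[K]$ have features $x_a\in\mathbb R^d$ with $\|x_a\|\le L$. The pilot observes $Y_i=x_{I_i}^\top\theta+\varepsilon_i$ for $i\le m$, with i.i.d. $\mathrm N(0,\sigma^2)$ errors. Its actions are chosen independently of the errors, and we condition on them throughout. Assume $V_m=\sum_{i\le m}x_{I_i}x_{I_i}^\top\succ0$. Let $\widehat\theta$ be the least-squares estimate and $\mathcal H$ the pilot sigma-field. The action $a^\star$ uniquely maximizes $x_a^\top\theta$, and $\widehat a$ maximizes $x_a^\top\widehat\theta$. Put

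$$
\Delta_a=(x_{a^\star}-x_a)^\top\theta,\qquad
\widehat\Delta_a=(x_{\widehat a}-x_a)^\top\widehat\theta,\qquad
\gamma=\min_{a\ne a^\star}\Delta_a .
$$

*Design.* Let $\kappa\ge0$ and $\tau>0$, and let $\omega$ be a distribution with full support. Let $\phi$ be a deterministic proper convex function on the simplex, with the value $+\infty$ allowed. Set

$$
F_g(\nu)=\phi(\nu)+\kappa\langle\nu,g\rangle+\tau\,\mathrm{KL}(\nu\|\omega).
$$

Assume that $F_\Delta$ and $F_{\widehat\Delta}$ have minimizers $\nu^{\rm ref}$ and $\widehat\nu$ on the simplex.

*Deployment.* For $m<t\le T$, fix deterministic $\rho_t\in[0,1]$ and put $R=\sum_{t>m}\rho_t$ and

$$
\pi_t^{\rm ref}=(1-\rho_t)e_{a^\star}+\rho_t\nu^{\rm ref},\qquad
\pi_t^{\rm plug}=(1-\rho_t)e_{\widehat a}+\rho_t\widehat\nu .
$$

Given the pilot and the earlier rounds, $I_t$ has law $\pi_t^{\rm plug}$. For deterministic $d\times d$ matrices $M_0,G(a)\succeq0$, define

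$$
M_T=M_0+\sum_{t\le T}G(I_t),\qquad
M^{\bullet}=M_0+\sum_{i\le m}G(I_i)+\sum_{t>m}\sum_a\pi_t^\bullet(a)G(a),
$$

where $\bullet\in\{\mathrm{ref},\mathrm{plug}\}$. Assume $M^{\rm ref}\succ0$.

**Quantities to certify.** Let $N=(M^{\rm ref})^{-1/2}$ and $H(a)=NG(a)N$. The leverage is $\ell=\max_a\|H(a)\|_{\rm op}$. The count drift and information drift are

$$
\varepsilon^{\rm eval}=R\,\|\widehat\nu-\nu^{\rm ref}\|_\infty,\qquad
\varepsilon^{\rm info}=\|NM^{\rm plug}N-\mathrm{Id}\|_{\rm op}.
$$

The realized and reference welfare losses are $R_{\rm dep}=\sum_{t>m}\Delta_{I_t}$ and $R_{\rm dep}^{\rm ref}=\sum_{t>m}\langle\pi_t^{\rm ref},\Delta\rangle$.

**Example 2.1 (Why the schedule matters).** Suppose the retailer knows its gaps, uses $G(a)=e_ae_a^\top$, and splits evaluation equally between the two challengers. It takes $\rho_t=0.8$ for 300 customers and $\rho_t=0.05$ for the other 1200. Then $M^{\rm ref}=\operatorname{diag}(1200,150,150)$ and $\ell=1/150$, while

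$$
\Big\|\sum_t\mathbb EH(I_t)\Big\|_{\rm op}=1,\qquad
\sum_t\|\mathbb EH(I_t)\|_{\rm op}=1.75 .
$$

The certificate is stated in terms of the first quantity. We therefore keep the means as matrices until they have been summed.

## 3 One Trace Inequality Used Twice

Can a mean be moved into a matrix exponent without a concavity theorem? It is enough to bound the trace exponential on both sides by the same linear functional.

**Lemma 3.1 (Two-sided linearization).** *Let $B,X$ be real symmetric matrices with $0\preceq X\preceq\mathrm{Id}$. For every $s\in\mathbb R$,*

$$
s\operatorname{tr}(Xe^B)\;\le\;\operatorname{tr}e^{B+sX}-\operatorname{tr}e^B\;\le\;(e^s-1)\operatorname{tr}(Xe^B).
\tag{3.1}
$$

To obtain (1.1), average the right inequality over $X$. Then apply the left inequality with $(\mathbb EX,\,e^s-1)$ in place of $(X,s)$. Iterating (1.1) gives both tails of a sum.

**Proposition 3.1 (Concentration of positive increments).** *Let $X_1,\dots,X_n$ be symmetric $d\times d$ matrices adapted to a filtration $(\mathcal F_t)$, with $0\preceq X_t\preceq\ell\,\mathrm{Id}$ for a constant $\ell$. Put $S=\sum_tX_t$ and $W=\sum_t\mathbb E(X_t\mid\mathcal F_{t-1})$. For all $v,z>0$,*

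$$
\mathbb P\Big\{\|S-W\|_{\rm op}>\sqrt{2\ell vz}+\ell z/3,\ \ W\preceq v\,\mathrm{Id}\Big\}\le2de^{-z}.
\tag{3.2}
$$

In Example 2.1, $X_t=H(I_t)$ gives $W=\mathrm{Id}$. Thus $v=1$ is admissible despite the uneven schedule.

## 4 Theory: From Pilot Error to Deployed Precision

### 4.1 The certificate

How much precision can the two errors cost together? For $\delta_0,\delta\in(0,1)$, set

$$
r=\frac{\sigma\{\sqrt d+\sqrt{2\log(1/\delta_0)}\}}{\sqrt{\lambda_{\min}(V_m)}},\qquad z=\log(2d/\delta).
$$

**Theorem 4.1 (Pilot-to-deployment certificate).** *Assume Condition 2.1 and $2Lr<\gamma$. Fix constants satisfying*

$$
C\ge\kappa Lr/\tau,\qquad b=R\ell C,\qquad
\eta\ge b+\sqrt{2\ell(1+b)z}+\ell z/3 .
\tag{4.1}
$$

*With probability at least $1-\delta_0$ over the pilot,*

$$
\widehat a=a^\star,\qquad\|\widehat\nu-\nu^{\rm ref}\|_1\le C,
\tag{4.2}
$$

$$
\varepsilon^{\rm eval}\le RC,\qquad
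\varepsilon^{\rm info}\le b,\qquad
|\mathbb E(R_{\rm dep}\mid\mathcal H)-R_{\rm dep}^{\rm ref}|\le\|\Delta\|_\infty RC.
\tag{4.3}
$$

*If $\eta<1$, then with probability at least $1-\delta_0-\delta$ over pilot and deployment, these bounds hold together with*

$$
\frac{c^\top(M^{\rm ref})^{-1}c}{1+\eta}\le c^\top M_T^{-1}c\le\frac{c^\top(M^{\rm ref})^{-1}c}{1-\eta}
\qquad\text{for all }c\in\mathbb R^d.
\tag{4.4}
$$

Theorem 4.1 of the source paper is the case $C=4\kappa Lr/\tau$ and $\eta=b+\sqrt{2\ell(1+b)z}+2\ell z/3$.

The factor four has two sources. We use strong convexity at both minimizers, and the best action's reward cancels when two probability vectors are compared. When $\lambda_{\min}(V_m)$ is proportional to $m$, a given design accuracy is therefore certified with one sixteenth of the pilot, provided $2Lr<\gamma$ still holds.

### 4.2 Adaptive assignment

Does the deployment argument need a frozen design? It does not, and so it also recovers Theorem 4.3 of the source paper.

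**Corollary 4.1 (Predictable designs).** *Let $G_t(a)\succeq0$ and the conditional law $\pi_t$ of $I_t$ be $\mathcal F_{t-1}$-measurable. With $M_0\succeq0$, put $M_T=M_0+\sum_tG_t(I_t)$ and $\overline M=M_0+\sum_{t,a}\pi_t(a)G_t(a)$. Let $M^{\rm ref}\succ0$ be $\mathcal F_0$-measurable and $N=(M^{\rm ref})^{-1/2}$. Suppose that, for constants $\ell,b\ge0$ and $\delta_0\in[0,1)$,*

- *$NG_t(a)N\preceq\ell\,\mathrm{Id}$ almost surely for all $t,a$, and*
- *$\|N\overline MN-\mathrm{Id}\|_{\rm op}\le b$ with probability at least $1-\delta_0$.*

*Put $\eta=b+\sqrt{2\ell(1+b)z}+\ell z/3$. Then $\|NM_TN-\mathrm{Id}\|_{\rm op}\le\eta$ with probability at least $1-\delta_0-\delta$. On that event, (4.4) holds if $\eta<1$.*

For Example 2.1 with $b=0$ and $\delta=0.05$, we get $\eta<0.264$. Both comparison variances then lie in $[0.0059,0.0102]$ with probability at least $0.95$.

## 5 Discussion

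Lieb's theorem places $\log\mathbb Ee^{sX}$ in the exponent. For bounded positive increments, the usual next step relaxes that matrix to $(e^s-1)\mathbb EX$. Inequality (1.1) reaches the relaxed bound directly, and the certificate needs nothing stronger. We do not recover Lieb's theorem itself. The source paper's allocation rule, clock transfer, design-based inference, and lower bound are separate results and are not treated here.

## A Notation and Proof Map

The symbol $\preceq$ denotes the semidefinite order, $\mathrm{Id}$ the identity matrix, and $e_a$ a coordinate vector. Table 1 lists what replaces each ingredient of the source proof. No cited result is used in Appendices C and D.

*Table 1: Dependencies of the two proofs.*

| Step | Source proof | This proof |
|---|---|---|
| Pilot radius | Gaussian norm concentration | One Gaussian integral |
| Design stability | Pinsker's inequality | Cauchy–Schwarz on a segment |
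| Variance of centered increments | Its Lemma C.1 | Not needed |
| Matrix tail | Matrix Freedman, via Lieb's theorem and operator monotonicity of the logarithm | $0\le f''\le f'$ and Markov's inequality |
| Explicit radius | Its Lemma C.3 | Read off from the choice of $s$ |

## B Closest Work and What Is Claimed

The certificate is due to Anonymous (2026), as is its division into pilot radius, design stability, drift, and deployment noise. The compensated trace-exponential supermartingale comes from Oliveira (2009) and Tropp (2011a,b), building on Ahlswede & Winter (2002). Proposition 3.1 is a form of Tropp's adapted matrix Chernoff bound and is not a new inequality.

Each half of Lemma 3.1 is also known. The left half is Klein's tangent inequality for the trace exponential. The right half is the potential step in matrix multiplicative weights, where it is derived from Golden–Thompson (Tsuda et al., 2005; Arora & Kale, 2007). The Hessian estimate in our proof appears, for example, as Lemma 3.1 of Maître (2025). The mean value trace inequality of Mackey et al. (2014) is its finite-difference relative.

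The nearest arguments in spirit are in continuous time, where stochastic calculus linearizes the compensator (Bacry et al., 2014; Maître, 2025). In (1.1), the tangent inequality does that job for a discrete step. Table 2 compares the discrete-time routes.

*Table 2: Routes to the deployment bound.*

| Work | Noncommutative input | Relation to the certificate |
|---|---|---|
| Ahlswede & Winter (2002) | Golden–Thompson | Sum of norms, as in Example 2.1 |
| Oliveira (2009) | Golden–Thompson | Norm of the sum, with larger constants |
| Tropp (2011a,b) | Lieb's concavity theorem | Gives the required constants |
| Tropp (2026b) | Stahl's theorem | Finer Gaussian comparison from a deep input |
| Jiao et al. (2026) | Three-matrix Golden–Thompson | Bennett-type bound from a deep input |
| This paper | One second derivative, computed below | Gives the required constants |

The scalar steps are standard. They are the chi-square Chernoff bound, the optimization of a Bernstein exponent (see Boucheron et al., 2013), and the $\ell_1$ strong convexity of entropy with the resulting stability of minimizers (see Beck & Teboulle, 2003).

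Our contribution is to chain the two halves of (3.1) into (1.1) and so obtain a self-contained proof of the certificate. We know of no earlier use of this chaining in place of Lieb's theorem, although a step this short may have been noticed before.

## C Proofs of the Matrix Tools

**Proof of Lemma 3.1.** Let $f(s)=\operatorname{tr}e^{B+sX}$. Differentiating the power series termwise and cycling the trace gives $f'(s)=\operatorname{tr}(Xe^{B+sX})$. Fix $s$ and use an orthonormal basis in which $A=B+sX$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. A second differentiation gives

$$
f''(s)=\sum_{n\ge1}\frac1{n!}\sum_{k=0}^{n-1}\operatorname{tr}(XA^kXA^{n-1-k})
=\sum_{i,j}X_{ij}^2\,\frac{e^{\lambda_i}-e^{\lambda_j}}{\lambda_i-\lambda_j},
$$

where the quotient means $e^{\lambda_i}$ if $\lambda_i=\lambda_j$. The quotient is the average of the convex function $\exp$ between $\lambda_j$ and $\lambda_i$, so it lies in $[0,(e^{\lambda_i}+e^{\lambda_j})/2]$. Since $X^2\preceq X$,

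$$
0\le f''(s)\le\sum_i(X^2)_{ii}\,e^{\lambda_i}\le\sum_iX_{ii}\,e^{\lambda_i}=f'(s).
$$

From $f''\ge0$ we get $f(s)\ge f(0)+sf'(0)$, which is the left inequality. From $f''\le f'$, the function $e^{-s}f'(s)$ is nonincreasing. Hence $f'(s)-e^sf'(0)$ is nonnegative for $s<0$ and nonpositive for $s>0$. So $f(s)-(e^s-1)f'(0)$ is largest at $s=0$, which is the right inequality. ∎

**Proof of Proposition 3.1.** The case $\ell=0$ is trivial. Otherwise divide $X_t$ and $v$ by $\ell$, so that $\ell=1$. Write $\overline X_t=\mathbb E(X_t\mid\mathcal F_{t-1})$. For real $s$, put

$$
Z_t=\sum_{i\le t}\{sX_i-(e^s-1)\overline X_i\}.
$$

Apply (1.1) conditionally on $\mathcal F_{t-1}$, with $B=Z_{t-1}-(e^s-1)\overline X_t$. This gives $\mathbb E(\operatorname{tr}e^{Z_t}\mid\mathcal F_{t-1})\le\operatorname{tr}e^{Z_{t-1}}$, and hence $\mathbb E\operatorname{tr}e^{Z_n}\le d$. Because $e^{\lambda_{\max}(Z_n)}\le\operatorname{tr}e^{Z_n}$, Markov's inequality shows that

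$$
Z_n=s(S-W)-(e^s-1-s)W\preceq z\,\mathrm{Id}
\tag{C.1}
$$

outside an event of probability at most $de^{-z}$.

Choose $s\in(0,3)$ by $1/s=1/3+y$, where $y=\sqrt{v/(2z)}$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$
0\le e^{\pm s}-1\mp s\le\frac{s^2}{2(1-s/3)}=\frac{s}{2y}.
$$

Outside an event of probability at most $2de^{-z}$, (C.1) holds for both $s$ and $-s$. If also $W\preceq v\,\mathrm{Id}$, then

$$
\|S-W\|_{\rm op}\le\frac zs+\frac v{2y}=\frac z3+zy+\frac v{2y}=\frac z3+\sqrt{2vz}.\qquad∎
$$

## D Pilot and Deployment Proofs

**Proof of Theorem 4.1.**

*Pilot radius.* The vector $\xi=V_m^{1/2}(\widehat\theta-\theta)/\sigma$ is standard Gaussian, so $\mathbb Ee^{\lambda\|\xi\|^2}=(1-2\lambda)^{-d/2}$ for $\lambda<1/2$. Let $u=\sqrt d+\sqrt{2\log(1/\delta_0)}$ and choose $\lambda>0$ by $1-2\lambda=d/u^2$. Markov's inequality and $\log y\le y-1$ give

$$
\mathbb P(\|\xi\|>u)\le(u/\sqrt d)^d\,e^{-(u^2-d)/2}\le e^{-(u-\sqrt d)^2/2}=\delta_0 .
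$$

Thus $\|\widehat\theta-\theta\|\le r$ with probability at least $1-\delta_0$. Fix such a pilot. For $a\ne a^\star$ we have $(x_{a^\star}-x_a)^\top\widehat\theta\ge\gamma-2Lr>0$, so $\widehat a=a^\star$.

*Design stability.* Put $h=\widehat\nu-\nu^{\rm ref}$ and $\nu_s=\nu^{\rm ref}+sh$. For $0<s<1$, every coordinate with $h_a\neq0$ has $\nu_s(a)>0$, and Cauchy–Schwarz gives

$$
\frac{d^2}{ds^2}\mathrm{KL}(\nu_s\|\omega)=\sum_{a:\,h_a\ne0}\frac{h_a^2}{\nu_s(a)}\ge\|h\|_1^2 .
$$

The KL term is continuous on $[0,1]$ and the rest of $F_g$ is convex. Therefore

$$
F_g(\nu_s)\le(1-s)F_g(\nu^{\rm ref})+sF_g(\widehat\nu)-\tfrac\tau2s(1-s)\|h\|_1^2 .
$$

For $g=\Delta$, the left side is at least $F_\Delta(\nu^{\rm ref})$. Rearranging, dividing by $s$, and letting $s\downarrow0$ gives $F_\Delta(\widehat\nu)-F_\Delta(\nu^{\rm ref})\ge\frac\tau2\|h\|_1^2$. By symmetry, $F_{\widehat\Delta}(\nu^{\rm ref})-F_{\widehat\Delta}(\widehat\nu)\ge\frac\tau2\|h\|_1^2$. Adding the two,

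$$
\tau\|h\|_1^2\le\kappa\langle h,\Delta-\widehat\Delta\rangle
=\kappa\sum_ah_a\,x_a^\top(\widehat\theta-\theta)\le\kappa Lr\|h\|_1 .
$$

The equality holds because $\sum_ah_a=0$ removes the terms that do not depend on $a$. This proves (4.2).

*Drift.* Since $\widehat a=a^\star$, we have $\sum_{t>m}(\pi_t^{\rm plug}-\pi_t^{\rm ref})=Rh$. The three left sides in (4.3) are therefore

$$
R\|h\|_\infty,\qquad R\Big\|\sum_ah_aH(a)\Big\|_{\rm op},\qquad R|\langle h,\Delta\rangle| .
$$

Each of the stated bounds follows from $\|h\|_1\le C$.

*Deployment.* Conditionally on the fixed pilot, apply Proposition 3.1 to $X_t=H(I_t)$ for $m<t\le T$. The initial and pilot contributions to $M^{\rm plug}$ are positive semidefinite, so

$$
W\preceq NM^{\rm plug}N\preceq(1+b)\,\mathrm{Id},\qquad S-W=N(M_T-M^{\rm plug})N .
$$

Take $v=1+b$. With conditional probability at least $1-2de^{-z}=1-\delta$,

$$
\|NM_TN-\mathrm{Id}\|_{\rm op}\le\varepsilon^{\rm info}+\|S-W\|_{\rm op}\le\eta .
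$$

If $\eta<1$, the eigenvalues of $(NM_TN)^{-1}$ lie in $[(1+\eta)^{-1},(1-\eta)^{-1}]$. Evaluating its quadratic form at $Nc$ gives (4.4), because

$$
(Nc)^\top(NM_TN)^{-1}(Nc)=c^\top M_T^{-1}c,\qquad\|Nc\|^2=c^\top(M^{\rm ref})^{-1}c .
$$

Averaging over pilots bounds the total failure probability by $\delta_0+\delta$. ∎

**Proof of Corollary 4.1.** Apply Proposition 3.1 to $X_t=NG_t(I_t)N$ with $v=1+b$. Here $S-W=N(M_T-\overline M)N$, and on the drift event $W\preceq N\overline MN\preceq(1+b)\,\mathrm{Id}$. A union bound and the triangle inequality give $\|NM_TN-\mathrm{Id}\|_{\rm op}\le\eta$ with probability at least $1-\delta_0-\delta$. The inversion step is the same as above. ∎
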